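# A short proof of module invariance in abstractions of linear dynamic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eliminating unmeasured nodes from a linear dynamic network usually changes the modules between the nodes that remain. Weerts, Linder, Enqvist and Van den Hof introduced an elimination algorithm that combines direct substitution with indirect observations satisfying a rank condition. They considered a module whose input and output are retained and are not used as indirect observations. Their main theorem states that this module is preserved if all other paths from these two nodes to the output, and to the indirect observations, are blocked. We give a short proof under the original assumptions, without computing the abstracted network. Its output equation is a weighted sum of the original equations, and the path conditions force a zero weight on every equation that could alter the module.

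## 1 Introduction

Many technological and biological systems can be described as networks of signals that are linked by transfer functions, called modules. Often only one module has to be identified, and only some of the signals can be measured. Prediction error methods for a single module were developed by Van den Hof et al. (2013). To apply them with fewer sensors, one can eliminate the unmeasured signals from the network equations, which is called *abstraction*. It is then important to know that the target module survives the elimination.

Several results of this kind are available.

- Dankers et al. (2016) remove a signal by substituting its own equation, a procedure known as *immersion*. The target module is preserved if retained nodes block its parallel paths and the loops around its output. Ramaswamy and Van den Hof (2021) build on this result for networks with correlated noise.
- Linder and Enqvist (2017) remove a signal by inverting the equation of a measured node that it influences. This is the *indirect inputs method*.
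- Weerts et al. (2020) combine the two operations in one algorithm. Their main theorem gives path conditions for invariance that cover both methods.

The only proof of this last theorem that we know of is the original one. It expresses the algorithm as a product of four block transformations and computes the network after the successive steps. The path conditions are translated into six matrix identities. Four of these rely on the relation between paths and the zero entries of an inverse matrix. The identities are then inserted in the computed expressions.

In this paper we show that these computations can be dispensed with. Whatever the details of the elimination, the new equation for the output is a weighted sum of the original equations. The weights that could affect the target module satisfy a nonsingular homogeneous linear system, and so they are zero.

The theorem and the algorithm are due to Weerts et al. (2020), as is the view of abstraction as a premultiplication of the network equations. Splitting a graph along a separating set to obtain a zero block is a standard device. It underlies the use of disconnecting sets by Hendrickx et al. (2019) and Shi et al. (2023), and related reasoning appears in the marginalization of cyclic causal models (Bongers et al., 2021). Our contribution is to apply this device to the unknown weights, so that no formula for the abstracted network is needed.

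Section 2 fixes the notation. Section 3 recalls the algorithm and introduces the weights, which are illustrated in Section 4. Section 5 contains the invariance theorem. All proofs are given in the Appendix, and they use no result from the cited papers.

## 2 Dynamic network setup

We consider scalar node signals $w_1,\dots,w_L$ that satisfy

$$
w(t)=G(q)\,w(t)+d(t). \tag{1}
$$

Here $q$ is the shift operator, $G$ is a matrix of rational transfer functions with zero diagonal, and $d=u+v$ is the sum of the external excitations and the process noise. Ranks and inverses are taken over the field of rational functions. Properness, stability and the nature of $d$ play no role, and we omit the arguments $q$ and $t$.

The $k$-th row of (1) is called *equation $k$*. Subscripts select entries, subvectors and submatrices, and we identify a node with its index. There is a *link* from $k$ to $m$ if $G_{mk}\neq0$. A *path* is a sequence of one or more consecutive links, and it may end where it starts.

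The target module is $G_{ji}$, with $i\ne j$. The link from $i$ to $j$, if present, is called the *target link*.

## 3 Network abstraction

### 3.1 The algorithm

Following Weerts et al. (2020), we partition the nodes into four sets:

- $\tilde{\mathcal Z}$, the nodes that are removed by direct substitution;
- $\mathcal V$, the nodes that are removed by observing them indirectly;
- $\mathcal L$, the retained nodes that provide these observations;
- $\tilde{\mathcal S}$, the other retained nodes.

**Definition 1 (indirect observations).** The signals $w_{\mathcal L}$ are *indirect observations* of $w_{\mathcal V}$ if $I-G_{\tilde{\mathcal Z}\tilde{\mathcal Z}}$ is invertible and

$$
\Gamma=G_{\mathcal L\mathcal V}+G_{\mathcal L\tilde{\mathcal Z}}(I-G_{\tilde{\mathcal Z}\tilde{\mathcal Z}})^{-1}G_{\tilde{\mathcal Z}\mathcal V}
$$

has full column rank. □

**Algorithm 1 (Weerts et al., 2020).**

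1. Obtain $w_{\tilde{\mathcal Z}}$ from the equations in $\tilde{\mathcal Z}$ and insert it in all other equations. Discard the equations in $\tilde{\mathcal Z}$.
2. Obtain $w_{\mathcal V}$ from the resulting equations in $\mathcal L$, by means of a left inverse of $\Gamma$, and insert it in the equations in $\tilde{\mathcal S}$.
3. Obtain $w_{\mathcal V}$ from the equations in $\mathcal V$ and insert it in the equations in $\mathcal L$. Discard the equations in $\mathcal V$.
4. Remove self-loops by solving each remaining equation $k$ for $w_k$. □

The outcome is a network on the nodes $\tilde{\mathcal S}\cup\mathcal L$, whose modules are denoted by $\check G_{mk}$. As in the original work, speaking of this network presupposes that the four steps can be carried out. Any left inverse may be used in step 2.

### 3.2 Specification through a weight vector

From now on $i,j\in\tilde{\mathcal S}$, and

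$$
\mathcal J=\{j\}\cup\mathcal L,\qquad \mathcal K=(\mathcal V\cup\tilde{\mathcal S})\setminus\{j\}. \tag{2}
$$

Thus $\mathcal J$, $\mathcal K$ and $\tilde{\mathcal Z}$ partition the nodes, and $i\in\mathcal K$.

The algorithm removes $w_{\tilde{\mathcal Z}}$ from equation $j$, and it never adds an equation in $\mathcal K$ to it. This is all that we need to know about the algorithm.

**Proposition 2.** After step 3 of Algorithm 1, equation $j$ has the form $p(I-G)w=pd$, for a row vector $p$ of rational weights that satisfies

$$
p_j=1,\qquad p_{\mathcal K}=0,\qquad p_{\tilde{\mathcal Z}}=(pG)_{\tilde{\mathcal Z}}. \tag{3}
$$

Step 4 then gives

$$
\check G_{ji}=\frac{(pG)_i}{1-(pG)_j}. \tag{4}
$$

**Proof:** See Section 7.1. □

Note that $(pG)_k=\sum_m p_mG_{mk}$ is a sum over the links that leave node $k$. Each link is multiplied by the weight of the node where it ends.

## 4 The weights in an example network

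Consider the network

$$
\begin{aligned}
w_1&=d_1, & w_4&=G_{45}w_5+d_4,\\
w_2&=G_{21}w_1+G_{24}w_4+d_2, & w_5&=G_{51}w_1+G_{52}w_2+d_5,\\
w_3&=G_{35}w_5+G_{36}w_6+d_3,\qquad & w_6&=G_{64}w_4+d_6,
\end{aligned}
$$

with target module $G_{21}$. Choose $\tilde{\mathcal S}=\{1,2\}$, $\mathcal L=\{3\}$, $\mathcal V=\{4\}$ and $\tilde{\mathcal Z}=\{5,6\}$, and assume that $\Gamma=G_{36}G_{64}\ne0$. Node 5 lies both on a parallel path and on a loop around the output.

From (3) we read off $p_2=1$, $p_1=p_4=0$ and $p_5=p_3G_{35}$. Hence (4) becomes

$$
\check G_{21}=\frac{G_{21}+p_5G_{51}}{1-p_5G_{52}}.
$$

If $G_{35}=0$, the only link that leaves node 5 ends in $\mathcal K=\{1,4\}$. Then $p_5=0$, and the target module is invariant. If $G_{35}\neq0$, the paths through node 5 to the indirect observation $w_3$ are not all blocked, and the module generally changes.

The algorithm chooses $p_3=-G_{24}/\Gamma$, but this value was not needed to establish invariance. The same is true in general.

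## 5 Invariance of the target module

### 5.1 Main result

The following is the main theorem of Weerts et al. (2020, Section 6.3). Its conclusion is printed there with $G_{ij}$ on the right-hand side, an evident misprint for $G_{ji}$.

**Theorem 3.** Let the network (1) be abstracted by Algorithm 1, where $w_{\mathcal L}$ are indirect observations of $w_{\mathcal V}$ and $i,j\in\tilde{\mathcal S}$. With $\mathcal J$ and $\mathcal K$ as in (2), suppose that

- **(a)** apart from the target link itself, each path from $i$ to a node in $\mathcal J$ contains a node in $\mathcal K\setminus\{i\}$;
- **(b)** each path from $j$ to a node in $\mathcal J$ contains a node in $\mathcal K$.

Then $\check G_{ji}=G_{ji}$.

**Proof:** See Section 7.2. □

**Remark 4.** For $\mathcal L=\mathcal V=\emptyset$, conditions (a) and (b) are the parallel path and loop conditions of Dankers et al. (2016). The proof is the same with or without indirect observations, since it never uses the values of the weights $p_{\mathcal L}$.

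### 5.2 Interpretation and discussion

The last relation in (3) says that the weights propagate through $\tilde{\mathcal Z}$ against the direction of the links. They originate in $\mathcal J$ and are held at zero in $\mathcal K$. Under (a) and (b), the set $\mathcal K$ stops them before they reach $i$ or $j$, except along the target link.

This reasoning does not depend on how the weights were obtained. The rank condition on $\Gamma$ is needed to remove $w_{\mathcal V}$, but it has no part in keeping the module invariant. Moreover, only those indirect observations that actually contribute to equation $j$ have to be protected.

**Corollary 5.** Let $I-G_{\tilde{\mathcal Z}\tilde{\mathcal Z}}$ be invertible, let $i,j\in\tilde{\mathcal S}$, and let $p$ be any row vector that satisfies (3). Suppose that (a) and (b) hold after every $l\in\mathcal L$ with $p_l=0$ has been moved from $\mathcal J$ to $\mathcal K$. Then $p(I-G)w=pd$ has the form

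$$
w_j=G_{ji}w_i+(\text{terms in node signals other than } w_i,w_j)+pd.
$$

**Proof:** See Section 7.3. □

## 6 Conclusions

The invariance theorem of Weerts et al. (2020) has been proved under its original assumptions from the three relations (3), which describe the abstracted output equation as a weighted sum. The proof needs no transformation matrices, no expressions for intermediate networks, and no path interpretation of an inverse matrix. Parallel paths, loops around the output and paths to indirect observations are all handled by one homogeneous equation. The argument applies equally to any other elimination procedure whose weights satisfy (3), under the same path and invertibility conditions.

## 7 Appendix

### 7.1 Proof of Proposition 2

Write the equations as the rows of $(I-G)w-d=0$. Solving a group of equations for a vector $x$ of signals means premultiplying the group by a matrix to obtain $x-f=0$. Replacing a term $Bx$ by $Bf$ on the right-hand side of another equation adds $B(x-f)$ to that row. So a substitution adds a linear combination of the equations that were solved.

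Step 1 therefore adds combinations of the equations in $\tilde{\mathcal Z}$ to the other equations, after which these no longer contain $w_{\tilde{\mathcal Z}}$. Step 2 adds a combination of the resulting equations in $\mathcal L$ to equation $j$. Step 3 does not affect equation $j$.

Hence equation $j$ has become $p(I-G)w=pd$ with $p_j=1$ and $p_{\mathcal K}=0$. The absence of $w_{\tilde{\mathcal Z}}$ is the last relation in (3). Since $p_j=1$ and $p_i=0$, the coefficients of $w_j$ and $w_i$ in $p(I-G)w$ are $1-(pG)_j$ and $-(pG)_i$. Solving for $w_j$ gives (4). □

### 7.2 Proof of Theorem 3

Let $p$ be as in Proposition 2. Let $\mathcal N$ be the set of nodes in $\tilde{\mathcal Z}$ that can be reached from $i$ or $j$ by a path with all intermediate nodes in $\tilde{\mathcal Z}$. Then:

> $(\ast)$ Every link that starts in $\{i,j\}\cup\mathcal N$, other than the target link, ends in $\mathcal N\cup\mathcal K$.

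Indeed, such a link is the last link of a path from $i$ or $j$ with all intermediate nodes in $\tilde{\mathcal Z}$. By (a) and (b) it cannot end in $\mathcal J$. If it ends in $\tilde{\mathcal Z}$, then it ends in $\mathcal N$.

By (3) and $(\ast)$,

$$
p_{\mathcal N}=(pG)_{\mathcal N}=p_{\mathcal N}G_{\mathcal N\mathcal N}+p_{\mathcal K}G_{\mathcal K\mathcal N}=p_{\mathcal N}G_{\mathcal N\mathcal N}.
$$

The matrix $I-G_{\mathcal N\mathcal N}$ is invertible, because the columns $\mathcal N$ of the invertible matrix $I-G_{\tilde{\mathcal Z}\tilde{\mathcal Z}}$ are linearly independent and, by $(\ast)$, vanish outside the rows $\mathcal N$. Hence $p_{\mathcal N}=0$. (If $\mathcal N$ is empty, this step is void.)

Thus $p$ vanishes on $\mathcal N\cup\mathcal K$. By $(\ast)$, only the target link can contribute to the sums $(pG)_i$ and $(pG)_j$, so that

$$
(pG)_i=p_jG_{ji}=G_{ji},\qquad (pG)_j=0. \tag{5}
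$$

Now (4) gives $\check G_{ji}=G_{ji}$. □

### 7.3 Proof of Corollary 5

Moving nodes of weight zero from $\mathcal J$ to $\mathcal K$ preserves (3). The derivation of (5) used only (3), conditions (a) and (b), and the invertibility of $I-G_{\tilde{\mathcal Z}\tilde{\mathcal Z}}$, so it applies to the new partition. By (5), the coefficients of $w_j$ and $w_i$ in $p(I-G)w$ are $1$ and $-G_{ji}$. □
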